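# THE CRITICAL DRIFT EXPONENT IN NONPARAMETRIC ADAPTIVE CONTROL OF MARKOV PROCESSES WITH UNBOUNDED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $x_{t+1}=F(x_t,a_t,\xi_t)$ with cost bounded by a weight function $W$. The i.i.d. disturbances have an unknown density in an $L_1$-compact class $D$ with an integrable majorant. We assume a square-integrable bound on the one-step growth of $W$. For each density, we require only of some nearly optimal policies that they satisfy an optimality inequality and a geometric drift condition for $W^p$, with uniform constants. For every such $D$ we find exactly which $p>1$ guarantee an average cost optimal adaptive policy, both for observed and for hidden disturbances. Below the critical exponent there is a model in which every policy has infinite expected average cost under some density. For hidden disturbances the exponent is $1$ if and only if $D$ is convex, it is $N$ for any $N$ linearly independent densities, and it is infinite for a Gaussian location family with means in an interval. Observing the disturbances lowers the last value to $1$, but for some classes the exponent remains infinite.

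## 1. Introduction

Let a controlled process on a Borel space be given by

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

where the $\xi_t$ are i.i.d. in $\mathbb R^k$ and their density is only known to lie in a class $D$. The one-stage cost is bounded by a function $W$ of the state. Minjárez-Sosa [11] constructed an average cost optimal adaptive policy for such processes. In that work the disturbances are observed, and *every* stationary policy $f$, under every $\mu\in D$, satisfies a minorization condition and the drift inequality

$$\int W^p[F(x,f(x),s)]\mu(s)\,ds\le\beta_0W^p(x)+b_0\quad\text{for all }x,\tag{2}$$

with $\beta_0<1$. Any exponent $p>1$ is enough.

It is stressed in [11] that the proof needs only conditions leading to an optimality inequality. Such an inequality concerns good policies, whereas (2) for all $f$ says that no decision can destabilize the system. We determine how far the existence theorem of [11] extends when (2) is imposed only on nearly optimal policies, which may change with $\mu$.

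For a compact dominated class $D$, and for models satisfying the growth bound and optimality inequality of Assumption 3.2, the answer is a threshold (Theorem 5.1). All such models admit an optimal adaptive policy if and only if $p\ge p_O(D)$ when the disturbances are observed, and if and only if $p\ge p_H(D)$ when only the states are. Below the threshold even a finite average cost cannot be guaranteed. The two exponents have the following properties.

* We have $p_O\le p_H$, and $p_H=1$ exactly for convex classes. With a bounded majorant, the class in [11] is of this kind, so there the disturbances need not be observed.
* If $D$ is a union of $N$ convex sets, then $p_H\le N$. Equality holds for any $N$ linearly independent densities, however close together they are.
* For the densities $N(\theta,1)$, $0\le\theta\le1$, we have $p_O=1$ and $p_H=\infty$.
* For $N$ step densities, $p_O$ can be arbitrarily close to $N$. There is a class satisfying the smoothness conditions of [11] with $p_O=\infty$.

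The closest earlier results exclude destabilizing mistakes by assumption. This is so in [11] and in its predecessor [5]. For countable state spaces, Adler and Subramanian [1] require the optimal policy of each parameter to be geometrically ergodic under every other parameter. Liu, Xie and Modiano [9] assume that a stabilizing policy is known. Limits of adaptive stabilization have been found for systems with unknown nonlinear growth [7], [10] and for jump linear systems with hidden modes [13]. Those obstructions differ from ours, since the model in our general lower bound is linear in the state and its noise is i.i.d. Example 6.1 also contradicts a stability statement in [8].

As for the methods, geometric means of likelihoods are a classical tool in lower bounds for testing [4]. Our stabilizing rule uses exponential weights in the form of a tempered posterior [12], [6]. It takes over outside a bounded set, as the known policy does in [9], and the remaining decisions are made by the bandit algorithm of [2].

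Sections 2 and 3 describe the model, the assumptions and the exponents. Section 4 collects auxiliary results and computes the exponents for several classes. The main theorem is proved in Section 5, and Section 6 contains examples.

## 2. The control model

The state space $X$ and the action space $A$ are Borel. The set $\mathbb K=\{(x,a):a\in A(x)\}$ of feasible pairs is Borel, and $F$ and the cost $c:\mathbb K\to[0,\infty)$ are measurable. Let $\mathbb F$ be the set of measurable $f$ with $f(x)\in A(x)$, identified with the stationary policies. We write $c(x,f)$ and $F(x,f,s)$ for $c(x,f(x))$ and $F(x,f(x),s)$.

After step $t$ the controller sees $y_t=Y(x_t,a_t,\xi_t)$. We treat two cases:

* **Case O** (observed disturbances): $Y(x,a,s)=s$.
* **Case H** (hidden disturbances): $Y(x,a,s)=F(x,a,s)$.

A policy chooses $a_t\in A(x_t)$ as a measurable function of $x_0,y_0,\dots,y_{t-1}$ and of an auxiliary random element independent of the disturbances. When the density is $\mu$, its average cost is

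$$J_\mu(\pi,x):=\limsup_{n\to\infty}\frac1n\sum_{t<n}E^{\pi}_{\mu,x}\,c(x_t,a_t).$$

Let $j^*(\mu)$ be the infimum of $J_\mu(\pi,x)$ over all $x$ and all policies of Case O. A policy $\pi$ is *average optimal on $D$* if $J_\mu(\pi,x)=j^*(\mu)$ for all $\mu\in D$ and $x\in X$.

## 3. Assumptions

**Assumption 3.1.** $D$ is a nonempty set of densities, compact in $L_1(\mathbb R^k)$. There is an integrable $\bar\varrho$ with $\mu\le\bar\varrho$ a.e. for all $\mu\in D$.

**Assumption 3.2** (with exponent $p>1$). There are measurable functions $W:X\to[1,\infty)$ and $\varphi:\mathbb R^k\to[1,\infty)$, and constants $\beta_0\in(0,1)$ and $b_0,C_0<\infty$, such that:

(a) $c(x,a)\le W(x)$ and $W[F(x,a,s)]\le\varphi(s)W(x)$ for all $(x,a)\in\mathbb K$ and all $s$, and $K:=\int\varphi^2\bar\varrho<\infty$.

(b) For every $\mu\in D$ and $\delta>0$ there are $f\in\mathbb F$ satisfying (2) and a measurable $\phi$ with $|\phi|\le C_0W$ such that

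$$c(x,f)+\int\phi[F(x,f,s)]\mu(s)\,ds\le j^*(\mu)+\delta+\phi(x),\qquad x\in X.\tag{3}$$

Throughout,

$$p'=\frac p{p-1},\quad\beta=\beta_0^{1/p},\quad b=b_0^{1/p},\quad\tau=\frac{1-\beta}7,\quad\|h\|=\int\varphi^2|h|.$$

By dominated convergence, $D$ is also compact for $\|\cdot\|$.

**Remark 3.3.** Let $Q$ be the transition kernel of $f$ under $\mu$. In [11], condition (d) is positive Harris recurrence of $Q$. Condition (e) asks for a probability measure $\mathfrak m$ with $\mathfrak m(W^p)=b_0$ and functions $\psi_f\ge0$ such that

(i) $\hat Q:=Q-\psi_f\otimes\mathfrak m\ge0$; (ii) $\hat QW^p\le\beta_0W^p$; (iii) $\inf_f\mathfrak m(\psi_f)>0$.

Conditions (i) and (ii) give (2) and $\hat QW\le\beta W$. Put $\phi=\sum_{n\ge0}\hat Q^n(c(\cdot,f)-j_f)$, with the constant $j_f$ chosen so that $\mathfrak m(\phi)=0$. Then

$$0\le j_f\le\frac b{1-\beta},\qquad|\phi|\le\frac{1+j_f}{1-\beta}W,\qquad c(\cdot,f)+Q\phi=j_f+\phi.$$

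Hence Assumption 3.2(b) holds as soon as, for each $\mu$ and $\delta$, *one* $\delta$-optimal stationary policy satisfies (i) and (ii). In [11] all stationary policies do, and $\delta$-optimal ones are supplied by (12), (13) and (15) of that paper.

If $\bar\varrho$ is bounded, Assumption 3.3(c) of [11] gives $K<\infty$. The class $D_0$ of [11] is then convex and compact. Indeed, its conditions (a)–(c) and (e) pass to mixtures and limits, (d) follows from (e), and the Kolmogorov–Riesz criterion applies.

A *weighting* $u$ consists of finitely many $\mu_i\in D$ and weights $u_i>0$ with sum $1$. For bounded measurable $\chi$ write $\mu(\chi)=\int\chi\mu$, and set

$$\bar u=\sum_iu_i\mu_i,\qquad G_u(s)=\prod_i\mu_i(s)^{u_i},\qquad G_u[\chi]=\prod_i\mu_i(\chi)^{u_i}\quad(\chi\ge0).$$

**Definition 3.4.** The class $D$ satisfies $(O_p)$ if for every weighting $u$ there are $\mu\in D$ and a density $\sigma$, not necessarily in $D$, with

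$$G_u(s)\le\mu(s)^{1/p}\sigma(s)^{1/p'}\quad\text{for a.e. }s.\tag{4}$$

It satisfies $(H_p)$ if the same holds with (4) replaced by

$$G_u[\chi]\le\mu(\chi)^{1/p}\sigma(\chi)^{1/p'}\quad\text{for all bounded }\chi\ge0.\tag{5}$$

The exponents $p_O(D)$ and $p_H(D)$ are the infima of the numbers $p>1$ satisfying $(O_p)$ and $(H_p)$, respectively, with $\inf\emptyset=\infty$.

To treat both cases together, we write $(C_p)$ and $p^*$ for the condition and the exponent of the case at hand.

## 4. Preliminary results

Assumption 3.1 is in force from now on. For a simple function $g\ge0$ on $\mathbb R^k$ define

$$\Lambda_u(g)=\int gG_u\quad\text{(Case O)},\qquad\Lambda_u(g)=\sum_zz\,G_u[1_{\{g=z\}}]\quad\text{(Case H)}.$$

**Lemma 4.1.** *Fix $u$ and $\mu$. A density $\sigma$ satisfying (4) in Case O, or (5) in Case H, exists if and only if*

$$\Lambda_u(g)\le\mu(g^p)^{1/p}\quad\text{for all simple }g\ge0.\tag{6}$$

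*Proof.* If $\sigma$ exists, (6) is Hölder's inequality. Conversely, assume (6).

In Case O, $G_u$ vanishes a.e. on $\{\mu=0\}$, and the converse of Hölder's inequality gives $\int_{\{\mu>0\}}G_u^{p'}\mu^{1-p'}\le1$. Any density $\sigma$ majorizing this integrand satisfies (4).

In Case H, let $\chi\ge0$ be bounded and let $t>0$ satisfy $t\chi\le1$. By Lyapunov's convexity theorem for nonatomic measures, there is a Borel set $B$ with $\nu(1_B)=t\nu(\chi)$ for $\nu=\mu$ and for all $\nu=\mu_i$. For $g=z1_B+1_{B^c}$ with $z\ge0$, $z\ne1$, inequality (6) reads

$$ztG_u[\chi]+\prod_i(1-t\mu_i(\chi))^{u_i}\le\bigl(1+t(z^p-1)\mu(\chi)\bigr)^{1/p}.$$

Both sides equal $1$ at $t=0$. Comparing derivatives there and putting $\sigma=p'(\bar u-\mu/p)$, we get

$$zG_u[\chi]\le z^p\mu(\chi)/p+\sigma(\chi)/p'.$$

Taking $z=0$ shows that $\sigma\ge0$ a.e., and clearly $\int\sigma=1$. Dividing by $z$ and taking the infimum over $z>0$ gives (5). ∎

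**Lemma 4.2.** (a) *If $(C_p)$ fails, there are a weighting $u$, a finite family $\{g_a\}$ of nonnegative simple functions and $\beta_1<1$ such that*

$$\min_a\Lambda_u(g_a)>1,\qquad\min_a\mu(g_a^p)\le\beta_1\quad\text{for all }\mu\in D.\tag{7}$$

(b) *For $p>1$, condition $(C_p)$ holds if and only if $p\ge p^*$.*

*Proof.* (a) Let $u$ violate $(C_p)$. By Lemma 4.1 and scaling, each $\mu\in D$ has a $g$ with $\mu(g^p)<1<\Lambda_u(g)$. Finitely many of the open sets $\{\nu:\nu(g^p)<1\}$ cover $D$. The corresponding continuous function $\mu\mapsto\min_a\mu(g_a^p)$ has a maximum below $1$.

(b) The right side of (6) is nondecreasing in $p$, so $(C_p)$ persists when $p$ increases. If $(C_p)$ fails, then (7) remains true for a slightly larger exponent with another $\beta_1<1$, because the $g_a$ are bounded. By Lemma 4.1 the condition fails for that exponent too, so $p<p^*$. ∎

**Lemma 4.3.** *Let $\{g_a\}$ be a finite family of nonnegative simple functions with $\Lambda:=\min_a\Lambda_u(g_a)$. Suppose that $a_t$ is chosen, possibly with randomization, from the past disturbances (Case O) or from the past values $z_l=g_{a_l}(\xi_l)$ (Case H). Then for some $i$ and infinitely many $n$,*

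$$E_{\mu_i}\prod_{t<n}g_{a_t}(\xi_t)\ge\Lambda^n.$$

*Proof.* Fix the auxiliary random element and consider the mixture $\sum_iu_iP_{\mu_i}$. In Case O, the density of $(\xi_0,\dots,\xi_{n-1})$ is

$$\sum_iu_i\prod_t\mu_i(s_t)\ge\prod_tG_u(s_t),$$

by the inequality between arithmetic and geometric means. In Case H, the probability of $(z_0,\dots,z_{n-1})$ is likewise at least $\prod_tG_u[1_{\{g_{a_t}=z_t\}}]$.

Multiply by $\prod_tg_{a_t}$ and integrate out the variables from the last to the first. Each step contributes a factor of at least $\Lambda$. After averaging over the auxiliary element we have $\sum_iu_iE_{\mu_i}\prod_{t<n}g_{a_t}(\xi_t)\ge\Lambda^n$ for every $n$, and there are only finitely many $i$. ∎

**Proposition 4.4.** (a) *$p_O(D)\le p_H(D)$. If $D$ is a union of $N$ convex sets, then $p_H(D)\le N$.*

(b) *$p_H(D)=1$ if and only if $D$ is convex.*

(c) *If $D$ is linearly independent, then $p_H(D)$ is the number of its elements, and is $\infty$ if $D$ is infinite.*

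(d) *If $D=\{e^{\theta\cdot T-\kappa(\theta)}\mu_0:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$, then $p_O(D)\le d+1$. If $\Theta$ is convex, then $p_O(D)=1$.*

*Proof.* (a) Lebesgue's differentiation theorem turns (5) into (4). Next, assign each atom of $u$ to one of the $N$ convex sets containing it. Some set receives weight $w\ge1/N$. Let $\mu\in D$ be the barycentre of the atoms in that set and $\sigma$ the barycentre of the others, with $\sigma=\mu$ if $w=1$. Then $G_u[\chi]\le\mu(\chi)^w\sigma(\chi)^{1-w}$. By the monotonicity of (6), $(H_p)$ holds whenever $p\ge N$ and $p>1$.

For (b) and (c), insert $1+t\chi$ in (5), with $\chi$ bounded and real, and expand the logarithms at $t=0$. Since $t$ can have either sign, the first order terms agree:

$$\bar u=\mu/p+\sigma/p'.\tag{8}$$

Subtract a constant from $\chi$ so that $\bar u(\chi)=0$. Then $\sigma(\chi)=-\mu(\chi)/(p-1)$, and the second order terms give

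$$\sum_iu_i\mu_i(\chi)^2\ge\frac{\mu(\chi)^2}p+\frac{\sigma(\chi)^2}{p'}=\frac{\mu(\chi)^2}{p-1}.$$

Thus, for every bounded $\chi$,

$$\bigl(\mu(\chi)-\bar u(\chi)\bigr)^2\le(p-1)\sum_iu_i\bigl(\mu_i(\chi)-\bar u(\chi)\bigr)^2.\tag{9}$$

(b) By (9), the $L_1$-distance from $\bar u$ to $D$ is at most $\sqrt{p-1}$ whenever $(H_p)$ holds. If $p_H=1$, it follows that $\bar u\in D$ for all $u$. The converse is contained in (a).

(c) Suppose that $(H_p)$ holds. Give equal weights to $n\ge2$ distinct elements of $D$, and take $\mu$ as in (5). By linear independence there is a bounded $\chi$ with $\mu(\chi)=1$ and $\mu_i(\chi)=0$ whenever $\mu_i\ne\mu$. If $\mu$ were none of the $\mu_i$, then (9) would give $1\le0$. So it is one of them, and (9) becomes

$$(1-1/n)^2\le(p-1)(1-1/n)/n,$$

that is, $p\ge n$. The upper bound follows from (a).

(d) With $\bar\theta=\sum u_i\theta_i$ we have $G_u=\exp(\bar\theta\cdot T-\sum u_i\kappa(\theta_i))\mu_0$. If $\Theta$ is convex, the convexity of $\kappa$ gives (4) with $\mu=\sigma$ equal to the density with parameter $\bar\theta$.

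In general, minimize $\sum v_i\kappa(\theta_i)$ over probability vectors $v$ with $\sum v_i\theta_i=\bar\theta$. This linear program has $d+1$ equality constraints, and hence a solution with at most $d+1$ nonzero entries. Then $G_u\le G_v$, and we apply (a) to the atoms of $v$. ∎

**Lemma 4.5.** *Under Assumption 3.2, $j^*\le b/\tau$ on $D$, and $j^*(\mu)$ is the optimal average cost from every initial state. If $\mu,\varrho\in D$ and $\|\mu-\varrho\|\le\tau$, then $j^*(\mu)\le j^*(\varrho)+C_0(b/\tau)\|\mu-\varrho\|$.*

*Proof.* Take $f,\phi$ corresponding to $\varrho$ and $\delta$, and apply $f$ when the density is $\mu$. By (2) and Jensen's inequality, $\int W[F(x,f,s)]\mu(s)\,ds\le(\beta+\tau)W(x)+b$. Hence $\limsup_tEW(x_t)\le b/\tau$, which bounds $j^*$.

Replacing $\varrho$ by $\mu$ changes the integral in (3) by at most $C_0\|\mu-\varrho\|W(x)$. Summation along the trajectory gives

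$$J_\mu(f,x)\le j^*(\varrho)+\delta+C_0(b/\tau)\|\mu-\varrho\|,\qquad x\in X.$$

Let $\delta\to0$. The choice $\mu=\varrho$ gives the assertion about initial states. ∎

**Lemma 4.6** (the Exp3 rule; see [2] and [3, proof of Theorem 3.1]). *Given $N$ and $\zeta>0$, there is a rule that draws $I_m\in\{1,\dots,N\}$ from a distribution computed from the pairs $(I_l,L_{l,I_l})$, $l<m$, and has the following property. Let $L_0,L_1,\ldots\in[0,1]^N$ be random vectors, possibly depending on earlier draws. Suppose that the randomization in the $m$th draw is independent of the earlier draws and of $L_0,\dots,L_m$. Then for all $i$ and $n$,*

$$E\sum_{m<n}(L_{m,I_m}-L_{m,i})\le\zeta^{-1}\log N+\zeta Nn/2.$$

## 5. Adaptive policies and the critical exponent

Our main result is the following.

**Theorem 5.1.** *Let $D$ satisfy Assumption 3.1 and let $p>1$. Put $p^*=p_O(D)$ in Case O and $p^*=p_H(D)$ in Case H.*

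(a) *If $p\ge p^*$, every model satisfying Assumption 3.2 with exponent $p$ has a policy that is average optimal on $D$.*

(b) *If $p<p^*$, there is a model satisfying Assumption 3.2 with exponent $p$, with $X=[0,\infty)$, finite $A$ and constant $\varphi$, such that for every policy $\pi$ and every $x>0$,*

$$J_\mu(\pi,x)=\infty\quad\text{for some }\mu\in D.$$

*In this model, for each $\mu\in D$, conditions (d), (e)(i) and (e)(iii) of [11] hold for all stationary policies, and (e)(ii) holds for an optimal one.*

Part (a) rests on three lemmas, in which Assumption 3.2 and $(C_p)$ are supposed to hold.

For $(x,a)\in\mathbb K$, let $\lambda$ be the image of the measure $\bar\varrho(s)\,ds$ under $Y(x,a,\cdot)$. Let $\ell_\mu$ be the density with respect to $\lambda$ of the image of $\mu(s)\,ds$. For each fixed $\mu\in D$ we take a version with values in $[0,1]$ that is jointly measurable in $(x,a,y)$. This is possible by the Radon–Nikodym theorem for kernels on Borel spaces.

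In both cases the ratio $g=W[F(x,a,s)]/W(x)$ is a function of $y=Y(x,a,s)$. Since $g\le\varphi$, for $1\le r\le2$ we have

$$\int g^r\,d\lambda\le K,\qquad\int g^r|\ell_\mu-\ell_\varrho|\,d\lambda\le\|\mu-\varrho\|.\tag{10}$$

**Lemma 5.2.** *There is $\varepsilon\in(0,1]$ with the following property. For every weighting $u$ there is $\mu\in D$ such that, for all $(x,a)\in\mathbb K$,*

$$\int g\prod_i(\ell_{\mu_i}+\varepsilon)^{u_i}\,d\lambda\le\Bigl(\int g^p\ell_\mu\,d\lambda\Bigr)^{1/p}+\tau.\tag{11}$$

*Proof. Case H.* Take $\mu,\sigma$ from (5). By (8), $\sigma\le p'\bar\varrho$, so $\ell_\sigma$ exists and is at most $p'$. For a Borel set $B$ with $\lambda(B)>0$, apply (5) to $\chi=\varepsilon+1_{\{Y(x,a,\cdot)\in B\}}/\lambda(B)$. Each density $\nu$ involved satisfies

$$\nu(\chi)=\varepsilon+\lambda(B)^{-1}\int_B\ell_\nu\,d\lambda.$$

Let $B$ run through the cells of refining finite partitions that generate the Borel sets of $X$. Martingale convergence yields

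$$\prod_i(\ell_{\mu_i}+\varepsilon)^{u_i}\le(\ell_\mu+\varepsilon)^{1/p}(\ell_\sigma+\varepsilon)^{1/p'}\qquad\lambda\text{-a.e.}$$

By uniform continuity, the right side is at most $\ell_\mu^{1/p}\ell_\sigma^{1/p'}+\tau/K$ for an $\varepsilon$ depending only on $p,\tau,K$. Hölder's inequality and (10) give (11).

*Case O.* We work on $\{\bar\varrho>0\}$. Using limits of averages over balls, choose versions $0\le\mu(s)\le\bar\varrho(s)$ that are jointly Borel in $(\mu,s)$. For any Borel probability measure $u$ on $D$ and $0\le\varepsilon\le1$, put

$$G_u^\varepsilon(s)=\exp\int\log\bigl(\mu(s)+\varepsilon\bar\varrho(s)\bigr)\,u(d\mu),\qquad d_\varepsilon(u)=\inf_v\|(G_u^\varepsilon-G_v)^+\|,$$

where $v$ ranges over weightings.

For $\varepsilon>0$ and any coupling $(\mu,\mu')$ of $u$ and $u'$, we have $\|G_u^\varepsilon-G_{u'}^\varepsilon\|\le(2/\varepsilon)E\|\mu-\mu'\|$. Hence $d_\varepsilon$ is continuous on the weakly compact set of probability measures on $D$.

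As $\varepsilon\downarrow0$, $G_u^\varepsilon$ decreases to $G_u^0$ and converges to it in norm. Moreover $d_0(u)=0$. To see this, let $v_n$ be the empirical measure of $n$ independent samples from $u$. For each $s$ the variables $\log\mu(s)$ are bounded above, so the strong law gives $G_{v_n}(s)\to G_u^0(s)$ a.s., also when their mean is $-\infty$. Fubini's theorem and dominated convergence then give a.s. convergence in norm.

Thus $d_\varepsilon\downarrow0$ pointwise, and by Dini's theorem $\sup_ud_\varepsilon(u)<\tau$ for some $\varepsilon$. Given $u$, choose $v$ with $\|(G_u^\varepsilon-G_v)^+\|\le\tau$. Applying (4) to $v$ and using Hölder's inequality proves (11). ∎

We now construct a stabilizing rule. Fix:

* $R_0=\max(1,b/\tau)$;
* $r\in(1,2]$ with $2\int(\varphi^r-\varphi)\bar\varrho\le\tau$;
* a $(\tau\varepsilon/2)$-net $\mu_1,\dots,\mu_{n_0}\in D$ for $\|\cdot\|$, and $q_i=\ell_{\mu_i}+\varepsilon\in[\varepsilon,2]$;
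* $\eta>0$ with $2\bigl(\exp\{\eta\log^2(2/\varepsilon)/8\}-1\bigr)\le\tau/K$.

For a positive probability vector $u\in\mathbb R^{n_0}$ let $M_u=(\sum_iu_iq_i^\eta)^{1/\eta}$. Hoeffding's lemma, applied to the numbers $\log q_i$, gives $M_u\le\prod q_i^{u_i}+\tau/K$.

Split the open simplex into finitely many small Borel cells and choose a point $v$ in each. If the cells are small enough, then for every $u$ in the cell of $v$ and all $q\in[\varepsilon,2]^{n_0}$,

$$M_u\le\prod_iq_i^{v_i}+2\tau/K.\tag{12}$$

Lemma 5.2 assigns a density $\mu$ to $v$. Choose one policy satisfying (2) for this $\mu$, and call it $f_u$ for all $u$ in the cell.

A *rescue step* from $(x,u)$ applies the action $f_u(x)$, observes $y$ and the next state $x'$, and replaces $u$ by

$$u_i'=u_i\,q_i(y)^\eta/M_u(y)^\eta.$$

Let $\varrho\in D$ be the true density and choose $l$ with $\|\varrho-\mu_l\|\le\tau\varepsilon/2$. For the analysis only, define

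$$Z(x,u)=W^r(x)(n_0u_l)^{-1/\eta}.$$

Below, $C$ denotes constants depending only on $D$, the model and the objects just fixed. In particular $1\le W\le CZ^{1/r}$ and $Z^{1/r}\le CZ$.

**Lemma 5.3.** *If $W(x)\ge R_0$, a rescue step satisfies $EZ(x',u')\le(1-\tau)Z(x,u)$.*

*Proof.* The ratio $Z(x',u')/Z(x,u)$ equals $g^rM_u/q_l$. We have $\ell_{\mu_l}\le q_l$, $M_u\le2$ and $M_u/q_l\le2/\varepsilon$. Also $g^r-g\le\varphi^r-\varphi$, since $0\le g\le\varphi$. Using successively (10), the choice of $r$, (12) and (11), we obtain

$$\begin{aligned}\int g^r\frac{M_u}{q_l}\ell_\varrho\,d\lambda&\le\int g^rM_u\,d\lambda+\tau\le\int gM_u\,d\lambda+2\tau\\&\le\int g\prod_iq_i^{v_i}\,d\lambda+4\tau\le\Bigl(\int g^p\ell_\mu\,d\lambda\Bigr)^{1/p}+5\tau.\end{aligned}$$

By (2), the last root is at most $\beta+b/W(x)\le\beta+\tau$. Finally, $\beta+6\tau=1-\tau$. ∎

**Definition 5.4.** Let $0<\delta\le\tau$ and $R=\max(R_0,\delta^{-1/(r-1)})$. Time $t$ is a *rescue time* if $W(x_t)>R$, or if $t-1$ is a rescue time and $W(x_t)>R_0$. At rescue times the *supervised process* makes a rescue step from $(x_t,u_t)$. At other times it follows a *nominal* policy. If both $t-1$ and $t$ are rescue times, $u_t$ is the update of $u_{t-1}$. Otherwise $u_t$ is uniform.

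Write $Z_t=Z(x_t,u_t)$, and let $A_t$ be the event that $t$ is a rescue time. Let $\mathcal F_t$ be generated by the auxiliary element and $\xi_0,\dots,\xi_{t-1}$.

On $A_t$, either $Z_{t+1}$ is the quantity in Lemma 5.3 or $Z_{t+1}\le R_0^r$. Outside $A_t$, we have $W(x_t)\le R$ and $Z_{t+1}=W^r(x_{t+1})$. So, whatever the nominal actions are, $E[Z_{t+1}\mid\mathcal F_t]\le(1-\tau)Z_t+KR^r$. Consequently

$$EZ_t\le(1-\tau)^tW^r(x_0)+KR^r/\tau.\tag{13}$$

**Lemma 5.5.** *Let $\mu\in D$ satisfy $\|\mu-\varrho\|\le\delta$, and let the nominal policy be the $f$ given by Assumption 3.2(b) for $\mu$ and $\delta$. Start the supervised process in any of its states, possibly in the middle of a rescue. Then for all $T\ge1$,*

$$E\sum_{t<T}c(x_t,a_t)\le T(j^*(\varrho)+C\delta)+CZ_0.$$

*Proof.* At a nominal step with $W(x_t)\ge R_0$,

$$\int g^r\ell_\varrho\,d\lambda\le\int g\ell_\mu\,d\lambda+2\tau\le\beta+3\tau\le1-\tau.$$

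The estimate preceding (13) therefore improves to $E[Z_{t+1}\mid\mathcal F_t]\le(1-\tau)Z_t+KR_0^r$. Hence

$$EZ_t\le CZ_0,\qquad\sum_{t<T}EZ_t\le C(Z_0+T).\tag{14}$$

Put $e_t=E[Z_t^{1/r}1_{A_t}]$. On $A_{t+1}\cap A_t$ we use Lemma 5.3 and Jensen's inequality. On $A_{t+1}\setminus A_t$ we have $Z_{t+1}>R^r$, so $Z_{t+1}^{1/r}\le R^{1-r}Z_{t+1}\le\delta Z_{t+1}$. Thus

$$e_{t+1}\le(1-\tau)^{1/r}e_t+\delta EZ_{t+1}.$$

Summing and using (14), we get

$$\sum_{t<T}E[W(x_t)1_{A_t}]\le C(Z_0+\delta T).\tag{15}$$

Let $\phi$ accompany $f$ in (3). Using (3) at nominal times and Assumption 3.2(a) at rescue times gives

$$c(x_t,a_t)+E[\phi(x_{t+1})\mid\mathcal F_t]-\phi(x_t)\le j^*(\mu)+\delta+C_0\delta W(x_t)+CW(x_t)1_{A_t}.$$

Take expectations, sum over $t<T$, and apply (14), (15) and Lemma 4.5. ∎

*Proof of Theorem 5.1.* (a) Condition $(C_p)$ holds by Lemma 4.2(b). We first construct a nearly optimal policy $\pi^\delta$ for each $\delta\le\tau$.

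Take a $\delta$-net of $D$ with $N$ points, and the corresponding policies $f^1,\dots,f^N$ from Assumption 3.2(b). Choose an integer $T\ge R^r/\delta$ and a number $U\ge1$ with $U^{1-r}R^r\le\delta$. Divide time into blocks of length $T$. The policy $\pi^\delta$ runs the supervised process with nominal policy $f^{I_m}$ in block $m$.

To specify $I_m$, let $\bar c_{m,i}$ be the average cost in block $m$ that would result from using $f^i$ in this block, starting from the actual state of the supervised process and with the actual disturbances. Draw $I_m$ by the rule of Lemma 4.6, with

$$L_{m,i}=\min(\bar c_{m,i},U)/U,\qquad\zeta=\delta/(UN).$$

The rule uses only costs actually incurred, so it is available in both cases. The vector $L_m$ does not depend on the $m$th draw.

Let $i$ correspond to a net point within $\delta$ of $\varrho$. Apply Lemma 5.5 conditionally at the start of each block, and then (13). By the choice of $T$,

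$$\sum_{m<n}E\bar c_{m,i}\le n(j^*(\varrho)+C\delta)+CW^r(x).$$

Next, $z\le\min(z,U)+U^{1-r}z^r$ for $z\ge0$. Jensen's inequality and (13) give

$$U^{1-r}\sum_{m<n}E\bar c_{m,I_m}^{\,r}\le C(W^r(x)+n\delta).$$

Combine these two bounds with Lemma 4.6. Since costs are nonnegative and $j^*$ is bounded, any horizon may be rounded up to a multiple of $T$. We obtain a constant $C_\delta\ge1$, independent of $\varrho$, $x$ and $n$, such that

$$\sum_{t<n}Ec(x_t,a_t)\le n(j^*(\varrho)+C\delta)+C_\delta W^r(x),\qquad EW^r(x_n)\le C_\delta W^r(x).\tag{16}$$

The second inequality follows from (13).

Finally, put $\delta_i=\tau/i$ and $B_i=C_{\delta_1}\cdots C_{\delta_i}$. Let $\hat\pi$ run $\pi^{\delta_1},\pi^{\delta_2},\dots$ in succession, each started afresh. The $i$th runs for $n_i\ge i(B_1+\dots+B_{i+1})$ steps.

By (16), the first $n$ steps of the $i$th period have expected cost at most $n(j^*(\varrho)+C\delta_i)+B_iW^r(x)$. At any time in period $i+1$, the accumulated additive terms divided by the elapsed time are at most $W^r(x)/i$. Since $\delta_i\to0$, we get $J_\varrho(\hat\pi,x)\le j^*(\varrho)$. The policy $\hat\pi$ does not depend on $\varrho$, and (a) is proved.

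(b) Take $u$, $\{g_a\}$ and $\beta_1$ from Lemma 4.2. We first make all the $g_a$ vanish on a common set.

Choose $\theta\in(0,1)$ with $(1-\theta)\min_a\Lambda_u(g_a)>1$. Let $S_n$ be the set of $s\in\mathbb R^k$ for which the fractional part of $ns_1$ is less than $\theta$. For every $h\in L_1$ we have $\int_{S_n}h\to\theta\int h$. This is clear for indicators of boxes, it extends by density, and it is uniform on compact subsets of $L_1$.

In both cases it follows that $\Lambda_u(g_a1_{S_n^c})\to(1-\theta)\Lambda_u(g_a)$. Replace $g_a$ by $g_a1_{S_n^c}$ for a large $n$. Then (7) still holds, and $\mu(1_{S_n})\ge\psi:=\theta/2$ for all $\mu\in D$.

Let $A$ be the index set of the family, and define

$$X=[0,\infty),\qquad F(x,a,s)=g_a(s)x,\qquad c(x,a)=x,\qquad W(x)=(1+x^p)^{1/p}.$$

Assumption 3.2(a) holds with a constant $\varphi$. Every action leads to the absorbing state $0$ with probability at least $\psi$. This gives (d), (e)(i) and (e)(iii) for all $f$, with $\mathfrak m$ the point mass at $0$ and $\psi_f\equiv\psi$.

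Given $\mu\in D$, choose $a$ with $\mu(g_a^p)\le\beta_1$, and put $\beta_0=\max(\beta_1,1-\psi)$. Then

$$\int W^p[F(x,a,s)]\mu(s)\,ds\le1+\beta_1x^p\le\beta_0W^p(x)+\psi.$$

So the constant policy $a$ satisfies (e)(ii) and (2). It also satisfies (3) with $j^*(\mu)=\delta=0$ and $\phi(x)=x/(1-\beta)$, and hence it is optimal.

On the other hand, $c(x_n,a_n)=x_0\prod_{t<n}g_{a_t}(\xi_t)$. In Case H the observed states are functions of $x_0$ and the values $g_{a_t}(\xi_t)$, so Lemma 4.3 applies in both cases. For every policy and every $x_0>0$, it gives a $\mu_i\in D$ under which the expected cost at time $n$ is at least $x_0\Lambda^n$ infinitely often, with $\Lambda>1$. Therefore $J_{\mu_i}(\pi,x_0)=\infty$. ∎

## 6. Examples

**Example 6.1** (one policy can serve exactly $\lfloor p\rfloor$ densities). Fix $p>1$, an integer $N>p$ and any $\beta_0\in(0,1)$. Divide $[0,1)$ into equal intervals $\Delta_1,\dots,\Delta_N$. For $0<\epsilon<\min(\beta_0,1/N)$, let $\varrho_i$ be constant on each interval, with mass $\epsilon$ on $\Delta_i$ and mass $(1-\epsilon)/(N-1)$ on each of the others. Put $\Gamma=(\beta_0/\epsilon)^{1/p}$ and

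$$X=\{0,1,\dots\},\quad A=\{1,\dots,N\},\quad F(x,a,s)=(x+1)1_{\Delta_a}(s),\quad c(x,a)=W(x)=\Gamma^x.$$

Every action returns the process to $0$ with probability at least $\epsilon$. Under $\varrho_i$,

$$E[W(x_{t+1})\mid\mathcal F_t]=1+\varrho_i(1_{\Delta_{a_t}})(\Gamma W(x_t)-1).$$

Hence the constant policy $i$ minimizes every $EW(x_t)$. It satisfies (e)(i) and (e)(ii) with $\psi_f=1-\epsilon$, so Assumption 3.2 holds by Remark 3.3. By Theorem 5.1(a) and Proposition 4.4(a), any $\lfloor p\rfloor$ of the densities admit a common optimal policy, even in Case H.

Now give equal weights to any $n=\lfloor p\rfloor+1$ of them, and let $g_a=\Gamma1_{\Delta_a}$. Since $n>p$, for small $\epsilon$ we have

$$\int g_aG_u\ge\Gamma\epsilon^{1/n}/N=\beta_0^{1/p}\epsilon^{1/n-1/p}/N>1\quad\text{for all }a.$$

Moreover $W(x_{t+1})\ge g_{a_t}(\xi_t)W(x_t)$. By Lemma 4.3, *for every policy and every initial state, the average cost is finite under at most $\lfloor p\rfloor$ of the $N$ densities, even in Case O.* Taking $p$ close to $N$ shows that the bounds $N$ and $d+1$ on $p_O$ in Proposition 4.4 cannot be lowered.

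For $N=2$, the action can be read as the choice of a lossy channel, and $x$ as the number of consecutive losses. Up to a constant factor, $\Gamma^x$ is a lower bound for the error variance in remote estimation of a scalar plant with gain $\sqrt\Gamma$. The better channel is stabilizing, because $\epsilon\Gamma<1$. Yet no selection rule keeps the expected variance bounded under both densities. This contradicts Theorem 2 of the arXiv version of [8], which asserts such boundedness for Thompson sampling. The recursion used there treats the selected channel as independent of the current variance.

**Example 6.2** (no exponent suffices, even in Case O). For each $N\ge3$ take the densities $\varrho_{N,i}$ of Example 6.1 with $p=N-1$, and let $G_N$ be their geometric mean with equal weights. Since $\varrho_{N,i}(g_i^p)<1<\int g_iG_N$, Hölder's inequality gives $\int_0^1G_N^{p'}\varrho_{N,i}^{1-p'}>1$. Let $D$ consist of $1_{[1,2)}$ and all the densities

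$$\mu_{N,i}(s)=\varrho_{N,i}(2^Ns-1)+(1-2^{-N})1_{[1,2)}(s).$$

This class is compact and is dominated by $2\cdot1_{[0,2)}$. Its members are step functions with at most six jumps. Hence $\int|\mu(s+z)-\mu(s)|^q\,ds\le6\cdot2^q|z|$, which is the smoothness condition of [11].

Fix $N$ and give equal weights to $\mu_{N,1},\dots,\mu_{N,N}$. Then $G_u>0$ on $[2^{-N},2^{1-N})$, where all other members of $D$ vanish. So (4) would force $\mu=\mu_{N,i}$ for some $i$. But for $p=N-1$,

$$\int_{\{G_u>0\}}G_u^{p'}\mu_{N,i}^{1-p'}=1-2^{-N}+2^{-N}\int_0^1G_N^{p'}\varrho_{N,i}^{1-p'}>1,$$

which excludes (4). Thus $(O_{N-1})$ fails for every $N$, and $p_O(D)=\infty$.

**Example 6.3** (the value of observing the disturbances). The densities $N(\theta,1)$, $0\le\theta\le1$, satisfy Assumption 3.1. They are linearly independent, and they form an exponential family with a convex parameter set. By Proposition 4.4, $p_O=1$ and $p_H=\infty$. So under Assumption 3.2 every $p>1$ guarantees an optimal adaptive policy when the disturbances are observed, while no $p$ guarantees even a finite average cost when they are hidden.

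**Comments.** The lower bounds apply to all policies, so no choice of estimator or of discount factors in the construction of [11] can avoid them. They do not conflict with the theorem of [11], because in our examples (2) fails for the wrong actions.

The thresholds are worst cases over models, and a particular model may admit an optimal adaptive policy for a smaller $p$. They also concern the *expected* average cost, which in the examples is made infinite by rare runs of misleading observations. We make no claim that the same thresholds govern pathwise optimality.

## References

[1] S. Adler and V. Subramanian, *Bayesian learning of optimal policies in Markov decision processes with countably infinite state space*, arXiv:2306.02574.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, *The nonstochastic multiarmed bandit problem*, SIAM J. Comput. 32 (2002), 48–77.

[3] S. Bubeck and N. Cesa-Bianchi, *Regret analysis of stochastic and nonstochastic multi-armed bandit problems*, Found. Trends Mach. Learn. 5 (2012), 1–122.

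[4] H. Chernoff, *A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations*, Ann. Math. Statist. 23 (1952), 493–507.

[5] E. I. Gordienko and J. A. Minjárez-Sosa, *Adaptive control for discrete-time Markov processes with unbounded costs: average criterion*, Math. Methods Oper. Res. 48 (1998), 37–55.

[6] P. D. Grünwald and N. A. Mehta, *Fast rates for general unbounded loss functions: from ERM to generalized Bayes*, arXiv:1605.00252.

[7] L. Guo, *On critical stability of discrete-time adaptive nonlinear control*, IEEE Trans. Automat. Control 42 (1997), 1488–1499.

[8] A. S. Leong, D. E. Quevedo and W. Liu, *Stability enforced bandit algorithms for channel selection in remote state estimation of Gauss–Markov processes*, arXiv:2205.09923.

[9] B. Liu, Q. Xie and E. Modiano, *RL-QN: a reinforcement learning framework for optimal control of queueing systems*, ACM Trans. Model. Perform. Eval. Comput. Syst. 7 (2022).

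[10] Z. Liu, *Fundamental limits of adaptive stabilization with an unknown growth exponent*, arXiv:2609.02740.

[11] J. A. Minjárez-Sosa, *Nonparametric adaptive control for discrete-time Markov processes with unbounded costs under average criterion*, Appl. Math. (Warsaw) 26 (1999), 267–280.

[12] V. Vovk, *Aggregating strategies*, in: Proc. Third Annual Workshop on Computational Learning Theory, 1990.

[13] F. Xue and L. Guo, *Necessary and sufficient conditions for adaptive stabilizability of jump linear systems*, Commun. Inf. Syst. 1 (2001).
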